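# On the size of max-tests beyond the moment-dependent phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which functions of the nominal level can be limiting null rejection probabilities of the max-test with Gaussian critical values. The observations are i.i.d. in $\mathbb R^d$ with unit variances, a known covariance matrix and $m>2$ bounded moments, and their distribution may vary with $n$. If $d/n^{m/2-1}\to\infty$ and $\log d=o(n^{(m-2)/(3m-2)})$, the limits are exactly the non-decreasing functions lying on or above the diagonal. If $\log d/n^{(m-2)/(3m-2)}\to\infty$, all non-decreasing functions occur. For uncorrelated coordinates and $d=n^{\zeta+o(1)}$ with $\zeta>m/2-1$, the limits are instead given by Laplace transforms, and correct size at one level implies correct size at all levels.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. centered random vectors in $\mathbb R^d$ with unit variances and covariance matrix $\Sigma$. Put $S_n=n^{-1/2}\sum_iX_i$ and $Z\sim\mathsf N_d(0,\Sigma)$. Starting with Chernozhukov et al. (2013), much work has gone into bounding

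$$\rho_n(\mathcal A)=\sup_{Q\in\mathcal A}|\mathbb P(S_n\in Q)-\mathbb P(Z\in Q)|$$

for the class $\mathcal R$ of closed hyperrectangles and its subclass $\mathcal H=\{(-\infty,t]^d:t\in\mathbb R\}$. Sharp bounds for arbitrary $\Sigma$, in terms of moments of $\|X_1\|_\infty$, are due to Chernozhukov et al. (2026) and He and Cheng (2026). If the coordinates have $m>2$ bounded moments, these give $\rho_n(\mathcal R)\to0$ for $d\le n^{m/2-1-\varepsilon}$. An example of Zhang and Wu (2017) has $\rho_n(\mathcal H)\to1$ for $d\ge n^{m/2-1+\varepsilon}$. See Mikosch and Yslas (2020) for limit laws with i.i.d. entries, and Su and Zhao (2026) for self-normalized sums.

Kock and Preinerstorfer (2023) observed that a test needs the approximation only at its critical value, which might be much less demanding than $\rho_n(\mathcal H)\to0$. They proved that in the example of Zhang and Wu nothing is gained: the size tends to one at every nominal level $\alpha$.

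Their theorem concerns one distribution. We ask how far it extends to all distributions with $m$ moments. Must the levels fail together? Must failure mean over-rejection? To answer this, we describe the possible limits $s(\alpha)$ of the null rejection probability along sequences of distributions. Write

$$\kappa=\frac{m-2}{3m-2}.$$

1. *The levels need not fail together.* Once $d/n^{m/2-1}\to\infty$, every non-decreasing $s$ with $s(\alpha)\ge\alpha$ occurs. The test can be asymptotically exact on any prescribed closed set of levels and oversized at all others.
2. *There is a second moment-dependent phase transition.* One half of the central limit theorem survives as long as $\log d=o(n^\kappa)$, and it forces $s(\alpha)\ge\alpha$. When $\log d/n^\kappa\to\infty$, monotonicity is the only restriction left.
3. *Uncorrelated coordinates do fail together.* Let $\Sigma=I_d$ and $d=n^{\zeta+o(1)}$ with $\zeta>m/2-1$. Then $s$ is determined by the Laplace transform of a random variable $V\in[0,\infty]$. For $\zeta<3(m/2-1)$ the possible $V$ are exactly the infinitely divisible ones, and for $\zeta>3(m/2-1)$ there are others.

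The exponent $\kappa$ is known from another problem. Kock (2026) showed that no estimator admits a uniform Gaussian approximation beyond it, and winsorized means attain it; see the account in Su and Zhao (2026, Remark 2.4). Here it governs the ordinary sample mean, long after the two-sided approximation has failed. Distortions of extreme value laws by dependence are studied in a different setting by Herrmann et al. (2024).

We suppress the dependence of $d$ and several other quantities on $n$. The proofs are in the Appendix.

## 2 The attainable size functions at Gaussian critical values

Fix $m\in(2,\infty)$ and $C>\mathbb E|N|^m$, where $N\sim\mathsf N(0,1)$. Let $\mathsf P_d$ be the class of distributions on $\mathbb R^d$ whose coordinates have mean zero, variance one and $m$th absolute moment at most $C$. For $P\in\mathsf P_d$ with covariance matrix $\Sigma$, let $c_P(\alpha)$ be the $(1-\alpha)$-quantile of $\max_jZ_j$, and put

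$$s_{n,P}(\alpha)=\mathbb P\Big(\max_{j\le d}S_{nj}>c_P(\alpha)\Big),\qquad \Delta(P)=\max_{j\ne k}|\Sigma_{jk}|.$$

A sequence $P_n\in\mathsf P_d$ *attains* $s:(0,1)\to[0,1]$ if $s_{n,P_n}(\alpha)\to s(\alpha)$ for every $\alpha$. An attainable function is necessarily non-decreasing.

**Theorem 2.1.** *Let $s:(0,1)\to[0,1]$ be non-decreasing.*

*(i) If $d/n^{m/2-1}\to\infty$ and $s(\alpha)\ge\alpha$ for all $\alpha$, then $s$ is attainable.*

*(ii) If $\log d/n^\kappa\to\infty$, then $s$ is attainable.*

*(iii) Suppose that $d\ge n^{m/2-1+\varepsilon}$ for some $\varepsilon>0$ and that $s(\alpha)\ge\alpha$ for all $\alpha$. For any positive sequence $\omega_n\to\infty$, some $P_n$ with $\Delta(P_n)\log d\le\omega_n$ attain $s$.*

The next result bounds the size from below for every distribution in $\mathsf P_d$. Put

$$\chi_n=\frac{[\log(end)]^{3/2-1/m}}{n^{1/2-1/m}},$$

so that $\chi_n\to0$ if and only if $\log d=o(n^\kappa)$.

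**Theorem 2.2.** *(i) There is a constant $K=K(m,C)$ such that, for all $n$, $d$ and $P\in\mathsf P_d$,*

$$\sup_{Q\in\mathcal R}\big[\mathbb P(S_n\in Q)-\mathbb P(Z\in Q)\big]\le K\chi_n .$$

*In particular, $s_{n,P}(\alpha)\ge\alpha-K\chi_n$ for all $\alpha$.*

*(ii) Suppose that $\chi_n\to0$ and $d\ge n^\varepsilon$ for some $\varepsilon>0$. For each $\alpha\in(0,1)$ there is $k=k(m,C,\alpha,\varepsilon)>0$ such that $\inf_{P\in\mathsf P_d}s_{n,P}(\alpha)\le\alpha-k\chi_n$ for all large $n$.*

Thus, if $d/n^{m/2-1}\to\infty$ and $\log d=o(n^\kappa)$, a function is attainable if and only if it is non-decreasing and $s(\alpha)\ge\alpha$ for all $\alpha$.

We turn to weakly correlated coordinates, which may still be dependent. The condition $\Delta(P_n)\log d\to0$ is an analogue of that of Berman (1964), and it includes $\Sigma=I_d$. Write $\lambda_\alpha=-\log(1-\alpha)$ and $e^{-\infty}=0$. A variable with values in $[0,\infty]$ is *infinitely divisible* if, for every $k$, it is distributed as a sum of $k$ i.i.d. variables with values in $[0,\infty]$.

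**Theorem 2.3.** *Let $\log d/\log n\to\zeta\in(m/2-1,\infty)$. For a random variable $V\in[0,\infty]$ put*

$$s_V(\alpha)=1-(1-\alpha)\,\mathbb E\exp(-V\lambda_\alpha^{\theta}),\qquad\text{where }\ \theta=\sqrt{1-\frac{m/2-1}{\zeta}}.$$

*(i) If $P_n$ attains $s$ and $\Delta(P_n)\log d\to0$, then $s=s_V$ for some $V$.*

*(ii) If, in addition, $\zeta<3(m/2-1)$, then $V$ is infinitely divisible.*

*(iii) For every $\zeta$ as above and every infinitely divisible $V$, the function $s_V$ is attained with $\Sigma=I_d$.*

*(iv) If $\zeta>3(m/2-1)$, then $s_V$ is attained with $\Sigma=I_d$ for some $V$ that is not infinitely divisible.*

## 3 Consequences for testing in high dimensions

Consider testing that the mean is zero by rejecting when $\max_jS_{nj}>c_P(\alpha)$.

Suppose that $d/n^{m/2-1}\to\infty$. For a relatively closed set $F\subseteq(0,1)$, Theorem 2.1 applies to $s(\alpha)=\alpha+\operatorname{dist}(\alpha,F\cup\{0,1\})$. The test is then asymptotically exact precisely on $F$. One may also take $s(\alpha)=\alpha$ for $\alpha\le0.05$ and $s(\alpha)=1$ otherwise. All tests at levels up to 5% are then asymptotically exact, although $\liminf\rho_n(\mathcal H)\ge0.95$. With $s(\alpha)=\max(\alpha,0.05)$, the 5% test is exact, but so little changes below that level that the test at level $10^{-6}$ also has size 5%.

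Under the dimension and correlation conditions of Theorem 2.3(i), on the other hand,

$$s_{n,P_n}(\alpha_0)\to\alpha_0\ \text{ for one }\alpha_0\in(0,1)\quad\Longleftrightarrow\quad\rho_n(\mathcal H)\to0.\tag{1}$$

Indeed, by Helly's theorem every subsequence of $s_{n,P_n}$ has a pointwise convergent subsequence, and the proof of Theorem 2.3(i) applies along it. The equality $s_V(\alpha_0)=\alpha_0$ forces $V=0$. Hence $s_{n,P_n}(\alpha)\to\alpha$ for all $\alpha$, and monotonicity gives $\rho_n(\mathcal H)\to0$. The converse is immediate. By Theorem 2.1(iii), the equivalence (1) is lost if $\Delta(P_n)\log d$ is allowed to diverge, however slowly.

Theorem 2.3(i) also quantifies how a distortion spreads across levels. Put $\varphi_0=(1-s(\alpha_0))/(1-\alpha_0)$. For $\alpha\le\alpha_0$, monotonicity and Jensen's inequality give

$$\varphi_0\le\frac{1-s(\alpha)}{1-\alpha}\le\varphi_0^{(\lambda_\alpha/\lambda_{\alpha_0})^\theta}.$$

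The two bounds are attained by $V\in\{0,\infty\}$ and by constant $V$, both of which are infinitely divisible. Moreover, $s(\alpha)/\alpha^\theta\to\mathbb EV$ as $\alpha\downarrow0$. Since $\theta<1$, any distortion at all makes $s(\alpha)/\alpha$ diverge at small levels.

**Remark 3.1.** Theorem 2.2(i) covers all rectangles, so it also applies to two-sided tests and to non-zero means. When $\log d=o(n^\kappa)$, the power computed in the Gaussian model is an asymptotic lower bound for the true power, uniformly over all alternatives.

**Remark 3.2.** We do not classify the boundary cases $d\asymp n^{m/2-1}$, $\log d\asymp n^\kappa$ and $\Delta(P_n)\log d\asymp1$. Nor do we identify all possible $V$ when $\zeta\ge3(m/2-1)$.

## 4 Appendix

Let $\bar\Phi=1-\Phi$ be the standard normal tail. The letters $N$ and $\xi$, the latter with any indices, denote independent standard normal variables. Vector inequalities, and sums of a vector and a scalar, are coordinatewise. Constants $K$ depend only on $m$ and $C$. We repeatedly use that, as $z\to\infty$,

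$$\log\bar\Phi(z)\sim-z^2/2,\qquad \bar\Phi(z+t/z)/\bar\Phi(z)\to e^{-t}\ \text{ locally uniformly in }t.\tag{2}$$

In particular, if $z\to\infty$ and $k\bar\Phi(z)\to1$, the maximum of $k$ independent standard normal variables is $z+O_P(1/z)$.

### 4.1 The distributions used in the constructions

It suffices to define $P_n$ for large $n$. Repeating a coordinate changes neither maximum, so when $\Delta$ is unrestricted we may work in any dimension at most $d$.

*Gaussian blocks.* A weak common factor can dominate the fluctuations of a Gaussian maximum, as in Mittal and Ylvisaker (1975). We use several loadings on one factor. Fix $R$, positive numbers $\sigma_1,\dots,\sigma_R$ and real numbers $b'_1,\dots,b'_R$. Let $D\to\infty$ be integers and let $\tau\to0$ be positive with $\tau^2\log D\to\infty$. Put $\gamma_r=(1-\tau^2\sigma_r^2)^{1/2}$ and choose $T$ such that

$$\sum_{r=1}^R1\big/\bar\Phi\big((T+\tau b'_r)/\gamma_r\big)=D.$$

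Round the summands up or down to integers $D_r$ with sum $D$. By (2), $T^2\sim2\log D$ and $\log D_r\sim\log D$. Define the unit-variance variables

$$W_{rk}=\tau\sigma_rN+\gamma_r\xi_{rk},\qquad k\le D_r.$$

Since $1/T=o(\tau)$,

$$\max_{k\le D_r}W_{rk}=T+\tau(\sigma_rN+b_r')+o_P(\tau).\tag{3}$$

*Two-point perturbations.* For $B\sim\mathrm{Bernoulli}(p)$ let $\eta(p)=(B-p)/\sqrt{p(1-p)}$. For independent copies $\eta_i$ of $\eta(p)$,

$$\mathbb E|\eta(p)|^m\le[p(1-p)]^{1-m/2},\qquad n^{-1/2}\sum_{i\le n}(-\eta_i)\le\sqrt{np/(1-p)}.\tag{4}$$

We add small multiples of such variables to repeated coordinates. Nearly identical coordinates also feature in the lower bounds of Chernozhukov et al. (2026) and Su and Zhao (2026).

In every construction, a coordinate is a centered Gaussian variable of variance at most one plus a perturbation. Since $C>\mathbb E|N|^m$, Minkowski's inequality gives the moment bound once the $m$th moment of the perturbation is small enough.

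### 4.2 Proof of Theorem 2.1

*Reduction to finitely many levels.* Let $\alpha_1>\dots>\alpha_R$ and $s_1>\dots>s_R$ lie in $(0,1)$, with $s_r>\alpha_r$ in parts (i) and (iii). It suffices to construct $P_n$ with $s_{n,P_n}(\alpha_r)\to s_r$ for all $r$.

To see this, enumerate a countable dense subset of $(0,1)$ containing the discontinuities of $s$. Apply the construction to its first $R$ points, with $s_r=(1-1/R)s(\alpha_r)+\sqrt{\alpha_r}/R$. Letting $R$ increase sufficiently slowly with $n$ gives convergence to $s$ on the dense set. Monotonicity extends it to $(0,1)$.

*Two convex functions.* Put $y_r=\Phi^{-1}(1-\alpha_r)$ and $\tilde y_r=\Phi^{-1}(1-s_r)$. Both sequences increase strictly. Let $\ell>0$ bound their gaps from below and $\bar\ell$ bound their ranges from above. Set

$$\sigma_r=(1+\bar\ell/\ell)^r,\qquad b_r=\sigma_r(\ell-y_r),\qquad a_r=\sigma_r(y_r-\tilde y_r),$$

$$g(y)=\max_r(\sigma_ry+b_r),\qquad \tilde g(y)=\max_r(\sigma_ry+b_r+a_r).$$

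At $y_r$, the $k$th line of $g$ has value $\sigma_k(\ell+y_r-y_k)$. This is at most $\sigma_k(\ell+\bar\ell)\le\ell\sigma_r$ for $k<r$, and at most $0$ for $k>r$. The same argument applies to $\tilde g$ at $\tilde y_r$, so

$$g(y_r)=\tilde g(\tilde y_r)=\ell\sigma_r.$$

Both functions are continuous and strictly increasing. It is therefore enough to arrange that

$$\frac{\max_jZ_j-T}{\tau}\Rightarrow g(N),\qquad\frac{\max_jS_{nj}-T}{\tau}\Rightarrow\tilde g(N).\tag{5}$$

For then $(c_{P_n}(\alpha_r)-T)/\tau\to\ell\sigma_r$, and the size tends to $\mathbb P(N>\tilde y_r)=s_r$. We use the Gaussian blocks with $b'_r=b_r+\min(a_r,0)$. In parts (i) and (iii), all $a_r$ are positive.

*Parts (i) and (ii).* Let $w\to\infty$ sufficiently slowly, with $w\le\log n$. In part (i) take $D=\lceil w\rceil$ and $\tau=(\log D)^{-1/4}$. In part (ii) take $D=\lceil\exp(w^2n^\kappa)\rceil$ and $\tau=n^{-\kappa/2}$. In both cases $\tau T=O(w)$. An observation has coordinates

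$$\sqrt{1-\delta_r}\,W_{rk}+\sqrt{\delta_r}\,\eta_{rl},\qquad r\le R,\ k\le D_r,\ l\le H_r.$$

The $\eta_{rl}$ are independent of each other and of $W$, and are specified below. We obtain $S_n$, in distribution, by replacing each $\eta_{rl}$ by a normalized sum of $n$ copies. We obtain $Z$ by replacing it by a standard normal variable. Provided $\delta_rT=o(\tau)$, the maximum over block $r$ is thus (3) plus the largest of the $H_r$ perturbations.

If $a_r\ge0$, let $\eta_{rl}\sim\eta(p_r)$ with

$$p_r=n^{-m/2},\qquad H_r=\lceil wn^{m/2-1}\rceil,\qquad\delta_r=\tau^2a_r^2np_r(1-p_r).$$

By (4), the perturbation has $m$th moment at most $(\tau a_r)^m\to0$. Also $\delta_rT/\tau=O(wn^{1-m/2})\to0$. The normalized sums of the perturbations are $\tau a_r(\mathrm{Bin}(n,p_r)-np_r)$. Since $H_rnp_r\to\infty$ and $H_r(np_r)^2\to0$, the largest binomial variable equals one with probability tending to one. The block maximum of $S_n$ therefore gains $\tau a_r+o_P(\tau)$. That of $Z$ gains $O_P(\sqrt{\delta_r\log H_r})=o_P(\tau)$.

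If $a_r<0$, which happens only in part (ii), let $\eta_{rl}\sim-\eta(p_r)$ with

$$p_r=wn^{\kappa-1},\qquad H_r=D,\qquad\delta_r=\tau^2a_r^2/(2\log D).$$

Again $\delta_rT=o(\tau)$. Because $\kappa(3m/2-1)=m/2-1$, the $m$th moment of the perturbation is $O(\delta_r^{m/2}p_r^{1-m/2})=O(w^{1-3m/2})\to0$. The block maximum of $Z$ gains $\tau|a_r|+o_P(\tau)$. By (4), that of $S_n$ gains at most $O(\tau/\sqrt w)$. It gains at least the term with $l=1$, which is $O_P(\sqrt{\delta_r})=o_P(\tau)$.

In both cases, block $r$ has intercept $b_r$ in $Z$ and $b_r+a_r$ in $S_n$, which proves (5). The dimension used is $O(w^2n^{m/2-1})$ in part (i) and at most $D^2$ in part (ii). It is at most $d$ if $w$ grows slowly enough.

*Part (iii).* Take $D=d$ and $\tau^2=w/\log d$, where $w\to\infty$ and $w=o(\min(\omega_n,\log d))$. The correlations of $W$ are then eventually at most $\omega_n/\log d$. Choose $\beta\in(0,1/2)$ with $(1-\beta)(m/2-1+\varepsilon)>m/2-1$, and define $p,z_r,t_r$ by

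$$np=d^{\beta-1},\qquad\bar\Phi(z_r)=\frac2{D_rnp},\qquad t_r=\frac{T+\tau(b_r+a_r)}{\gamma_r}-z_r .$$

In the definition of $W$, replace $\xi_{rk}$ by

$$\sqrt{1-t_r^2np}\;\xi_{rk}+t_r\sqrt n\,\epsilon_{rk}.$$

Here the $\epsilon_{rk}$ are independent, equal to $\pm1$ with probability $p/2$ each, and zero otherwise. The covariance matrix is unchanged, so (3) gives the first half of (5). Since $t_r=O(\sqrt{\log d})$, the choice of $\beta$ gives $|t_r|^mn^{m/2}p\to0$. The square-root factor moves the maxima by $o_P(1/T)$.

As $d(np)^2\to0$, with probability tending to one no coordinate has two non-zero $\epsilon$'s in the sample. In block $r$, the number of coordinates with a positive one is $(1+o_P(1))D_rnp/2=d^{\beta+o_P(1)}$. Among these, the largest normalized sum of the replacement variables is $t_r+z_r+O_P(1/T)$. Among the others, it is at most $(T+\tau b_r)/\gamma_r+O_P(1/T)$. Since $a_r>0$, the block maximum of $S_n$ is $T+\tau(\sigma_rN+b_r+a_r)+o_P(\tau)$. This gives the second half of (5). ∎

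### 4.3 Truncation

We use two known results. In both, $Z$ is centered Gaussian in $\mathbb R^d$ with unit variances and a possibly singular covariance matrix.

* Nazarov's inequality (Chernozhukov et al., 2017, Theorem 1): for $y\in\mathbb R^d$ and $t>0$, $\mathbb P(Z\le y+t)-\mathbb P(Z\le y)\le t(\sqrt{2\log d}+2)$.
* Chernozhukov et al. (2026, Theorem 1) and He and Cheng (2026, Theorem 1.1): let $G$ be a sum of independent centered vectors, each bounded by $b$ in maximum norm, with the same covariance matrix as $Z$. Then $\sup_{Q\in\mathcal R}|\mathbb P(G\in Q)-\mathbb P(Z\in Q)|\le K_0b\log^{3/2}(ed)$ for an absolute constant $K_0$.

Put $L=\log(end)$. For a level $u$ with $Cu^{2-m}\le1/4$, define

$$U_{ij}=X_{ij}1\{|X_{ij}|>u\},\quad Y_i=X_i-U_i+\mathbb EU_i,\quad A=n^{-1/2}\sum_iU_i,\quad\bar S=n^{-1/2}\sum_iY_i.$$

Then $S_n=\bar S+A-\mathbb EA$, and

$$\mathbb P(U_{ij}\ne0)\le Cu^{-m},\qquad\mathbb E|U_{ij}|\le Cu^{1-m},\qquad\mathbb EU_{ij}^2\le Cu^{2-m}.\tag{6}$$

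Each $Y_{ij}$ is centered, lies in an interval of length $2u$ and has variance at least $1/4$. We claim that

$$\sup_y|\mathbb P(\bar S\le y)-\mathbb P(Z\le y)|\le K\big(uL^{3/2}n^{-1/2}+u^{1-m/2}L+n^{-1}\big).\tag{7}$$

Let $(Z',Z'')$ be centered Gaussian with the covariance matrix of $(Y_1,U_1)$, so that $Z'+Z''$ is distributed as $Z$. After standardizing coordinates, the second result above compares $\bar S$ with $Z'$ and gives the first term. By a union bound, $\|Z''\|_\infty\le2\sqrt{Cu^{2-m}L}$ except with probability $2de^{-2L}\le1/n$. Nazarov's inequality now gives (7).

### 4.4 Proof of Theorem 2.2

*Part (i).* We select a coordinate that nearly maximizes the truncated sum, in a way that depends little on any one observation. The discarded part of that coordinate is then small. The selection rule is the exponential mechanism of McSherry and Talwar (2007), and its stability is used in a similar way by Bassily et al. (2016).

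By passing to $(X_i,-X_i)$ and deleting unconstrained coordinates, it suffices to treat $Q=\{x:x\le y\}$ with $y\in\mathbb R^d$. We may assume $C\chi_n^2\le1/4$. Take

$$u=(n/L)^{1/m},\qquad\delta=uL/\sqrt n .$$

Then $u^{2-m}=(\chi_n/L)^2$, $\delta\sqrt L=\chi_n$, and the right side of (7) is at most $K\chi_n$. Put $M=\max_j(\bar S_j-y_j)$. By (7) and Nazarov's inequality, for $t\ge\delta$,

$$\mathbb P(M\le t)\le\mathbb P(Z\le y)+Kt\sqrt L,\qquad\mathbb P(|M|\le t)\le Kt\sqrt L.\tag{8}$$

By (6), $\mathbb EU_{ij}^2\le C\delta^2$ and $\sqrt n\,\mathbb E|U_{ij}|\le C\delta$.

Given the data, draw an index $J$ with probabilities $\pi_j\propto\exp\{L(\bar S_j-y_j)/\delta\}$. Outside an event of probability at most $de^{-L}\le1/n$, we have $\bar S_J-y_J\ge M-\delta$. If also $S_n\le y$, then

$$\Gamma:=n^{-1/2}\sum_i|U_{iJ}|\ge M-(1+C)\delta.\tag{9}$$

Let $t\ge t_0:=2(1+C)\delta$. Fix $i$ and $i'$, possibly equal, and replace these observations by independent copies. Mark the resulting quantities by a prime. This moves $\bar S$ by at most $4u/\sqrt n=4\delta/L$ in maximum norm. Hence $\pi_j\le e^8\pi'_j$, and $t<M\le2t$ implies $|M'|\le4t$. Since $(\pi',M')$ is independent of $(U_i,U_{i'})$ and $\sum_j\pi_j'=1$,

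$$\sum_j\mathbb E\big[|U_{ij}U_{i'j}|\,\pi_j1\{t<M\le2t\}\big]\le e^8\max_j\mathbb E|U_{ij}U_{i'j}|\;\mathbb P(|M|\le4t).$$

Summing over $i,i'$, dividing by $n$ and using (8) gives

$$\mathbb E[\Gamma^21\{t<M\le2t\}]\le K\delta^2t\sqrt L.$$

When $M>t$, (9) implies $\Gamma\ge t/2$. Markov's inequality with $t=2^kt_0$ therefore yields

$$\mathbb P(S_n\le y)\le\mathbb P(M\le t_0)+\frac1n+\sum_{k\ge0}\frac{K\delta^2\sqrt L}{2^kt_0}\le\mathbb P(Z\le y)+K\chi_n.$$

*Part (ii).* Let $D=\lfloor\sqrt d\rfloor$, $\ell=\log D$, $p=\ell/(8n)$ and $\delta=k_0p^{1-2/m}$. Use the coordinates $\sqrt{1-\delta}\,\xi_j-\sqrt\delta\,\eta_l$ for $j,l\le D$, with independent $\eta_l\sim\eta(p)$. By (4), the moment bound holds for a small constant $k_0=k_0(m,C)>0$. The assumptions give $\sqrt\delta\,\ell\asymp\chi_n\to0$.

Let $M_1,M_2$ be independent with cdf $F=\Phi^D$. The Gaussian maximum is distributed as $\sqrt{1-\delta}M_1+\sqrt\delta M_2$. Moreover, $\mathbb P(M_2<\sqrt\ell)\le\exp(-D^{1/2+o(1)})\le1/n$ eventually. Thus

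$$c_P(\alpha)\ge\sqrt{1-\delta}\,x_n+\sqrt{\delta\ell},\qquad x_n=F^{-1}(1-\alpha-1/n).$$

By (4), $\max_jS_{nj}$ is stochastically at most $\sqrt{1-\delta}M_1+\sqrt{\delta\ell}/2$. Hence $1-s_{n,P}(\alpha)\ge F(x_n+\sqrt{\delta\ell}/2)$.

On $[x_n,x_n+\ell^{-1/2}]$, (2) gives $F'(x)\ge xD\bar\Phi(x)F(x)\ge k_1\sqrt\ell$ for some $k_1=k_1(\alpha)>0$. Consequently,

$$s_{n,P}(\alpha)\le\alpha+1/n-k_1\sqrt\delta\,\ell/2 .$$

Since $1/n=o(\chi_n)$, the claim follows. ∎

### 4.5 Proof of Theorem 2.3

Put $h=-\log\Phi$ and define $c$ by $h(c)=1/d$, so that $c^2\sim2\log d$. Fix $\alpha$ and write $\lambda=\lambda_\alpha$, $x=\lambda^\theta$ and $c'=c_{P_n}(\alpha)$. We use Section 4.3 with $u=\sqrt n/L^4$; now $L\asymp\log n$. Let

$$I_i=\{j:U_{ij}\ne0\},\qquad N_j=\#\{i:j\in I_i\},\qquad q=Cnu^{-m}=d^{\theta^2-1+o(1)}.$$

By (6), $\|\mathbb EA\|_\infty\le q$. Also $\mathbb E\max_jN_j\le k+ndq^{k+1}=O(1)$ for a large fixed $k$.

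*Removing the correlations.* Write $\Delta=\Delta(P_n)$ and $\xi=(\xi_1,\dots,\xi_d)$. Slepian's inequality gives

$$\mathbb P(Z\le y)\le\mathbb P(\sqrt{1-\Delta}\,\xi+\sqrt\Delta N\le y),\qquad\mathbb P(Z+\sqrt\Delta N\le y)\ge\mathbb P(\sqrt{1+\Delta}\,\xi\le y),$$

with $N$ independent of $Z$. Both $\sqrt\Delta|N|$ and $\Delta\|\xi\|_\infty$ are $o_P(L^{-1/2})$. Nazarov's inequality and then (2) give

$$\sup_y\Big|\mathbb P(Z\le y)-\prod_j\Phi(y_j)\Big|\to0,\qquad c'=c-\frac{\log\lambda+o(1)}c.\tag{10}$$

*Separating the large entries.* We show that

$$\sup_y\Big|\mathbb P(S_n\le y)-\mathbb E\prod_j\Phi(y_j-A_j)\Big|\to0.\tag{11}$$

We use logistic smoothing, as in Chernozhukov et al. (2026). For $z\in\mathbb R^d$, let $\pi_z$ be the probability measure on $\{0,\dots,d\}$ with weights proportional to $1$ at $0$ and to $e^{L^2(z_j-y_j)}$ at $j\ge1$. The function $f(z)=\pi_z(0)$ satisfies

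$$1\{z\le y-1/L\}-1/n\le f(z)\le1\{z\le y+1/L\}+1/n\tag{12}$$

and $\partial_jf(z)=-L^2\pi_z(0)\pi_z(j)$. If $z$ and $z'$ agree outside a set $I$, then $\pi_z$ and $\pi_{z'}$ have the same conditional law outside $I$. Therefore

$$\|\nabla f(z)-\nabla f(z')\|_1\le L^2\|\pi_z-\pi_{z'}\|_1\le2L^2\{\pi_z(I)+\pi_{z'}(I)\}.$$

Let $Y'_1,\dots,Y_n'$ be i.i.d. copies of $Y_1$, independent of the data, and put

$$G_i=A+n^{-1/2}\Big(\sum_{l\le i}Y'_l+\sum_{l>i}Y_l\Big),\qquad \tilde U_i=U_i/\sqrt n.$$

The vectors $G_i-\tilde U_i$ and $G_{i-1}-\tilde U_i$ have the same law. Also $\|G_i-G_{i-1}\|_\infty\le2L^{-4}$, and a shift of this size changes each weight of $\pi_z$ by a factor of at most $e^4$. The mean value theorem, applied to $z\mapsto f(z)-f(z-\tilde U_i)$, gives

$$|\mathbb Ef(G_i)-\mathbb Ef(G_{i-1})|\le KL^{-2}\,\mathbb E\big[\pi_{G_i}(I_i)+\pi_{G_i-\tilde U_i}(I_i)\big].$$

The second term has expectation at most $q/n$, because $G_i-\tilde U_i$ is independent of $I_i$. For the first term, the i.i.d. pairs $(U_l,Y'_l)$, $l\le i$, enter $G_i$ symmetrically. Thus

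$$\mathbb E\pi_{G_i}(I_i)=\frac1i\,\mathbb E\sum_{l\le i}\pi_{G_i}(I_l)\le\frac1i\,\mathbb E\max_jN_j.$$

Summing over $i$ gives $|\mathbb Ef(G_n)-\mathbb Ef(G_0)|=O(1/L)$, uniformly in $y$.

Now $G_0=S_n+\mathbb EA$, while $G_n-A$ is a copy of $\bar S$ independent of $A$. Apply (7) and (10) to this copy, conditionally on $A$. By Nazarov's inequality, the shifts of order $1/L$ arising from (12) and from $\mathbb EA$ cost $O(L^{-1/2})$. This proves (11).

*Part (i).* Let $\mathcal J=\{j:N_j\ge1\}$. Since $\mathbb E|\mathcal J|\le dq=o(d)$, we have $\Phi(c')^{d-|\mathcal J|}\to1-\alpha$ in probability. By (11),

$$\varphi(x):=\frac{1-s(\alpha)}{1-\alpha}=\lim_n\mathbb E\exp\Big\{-\sum_{j\in\mathcal J}h(c'-A_j)\Big\}.$$

Choose $\theta_n\downarrow\theta$ so slowly that $dq\,h(\theta_nc-1)\to0$, and define

$$\psi_n(a,x)=h(c-a)\,x^{\min\{(c-a)^+/(\theta c),\,1\}}.$$

The indices in $\mathcal J$ with $c-A_j>\theta_nc$ contribute $o_P(1)$ to both $\sum h(c'-A_j)$ and $\sum\psi_n(A_j,x)$. Mills' ratio gives $(\log h)'(z)=-z^++O(1)$ uniformly on $\mathbb R$. By (10), the remaining indices therefore satisfy $h(c'-A_j)=(1+o(1))\psi_n(A_j,x)$ uniformly. Hence, for every $x>0$,

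$$\varphi(x)=\lim_n\mathbb E\exp\Big\{-\sum_{j\in\mathcal J}\psi_n(A_j,x)\Big\}.\tag{13}$$

For $a\ge0$ and $b\in[0,1]$, the function $x\mapsto e^{-ax^b}$ on $(0,\infty)$ is the Laplace transform of a law on $[0,\infty]$. Such transforms are closed under products and mixtures. They are also closed under pointwise limits, because $[0,\infty]$ is compact. Thus $\varphi(x)=\mathbb Ee^{-Vx}$ for some $V$.

*Part (ii).* Here $\theta^2<2/3$. We show that coordinates with several large entries are negligible. Put

$$B_j=\sum_i\tilde U_{ij}^+,\qquad w_j=\bar\Phi(c-B_j),\qquad H=\sum_{j\le d}w_j,\qquad H_2=\sum_{j:N_j\ge2}w_j .$$

Uniformly in $z\le c$, we have $\bar\Phi(z)=d^{o(1)}e^{-(z^+)^2/2}$. For all $b\ge0$,

$$[(c-b/2)^+]^2-[(c-b)^+]^2\le c^2/3.$$

It follows that $\bar\Phi(c-b)\le d^{1/3+o(1)}\bar\Phi(c-b/2)$ uniformly in $b\ge0$.

If $N_j\ge2$, some $i$ with $j\in I_i$ has $\tilde U_{ij}^+\le B_j/2$. Let $w_j^{(i)}$ and $H^{(i)}\le H$ be computed without observation $i$. They are independent of $I_i$, so

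$$\mathbb E\frac{H_2}H\le d^{1/3+o(1)}\sum_i\mathbb E\sum_j1\{j\in I_i\}\frac{w_j^{(i)}}{H^{(i)}}\le d^{1/3+o(1)}q\to0.\tag{14}$$

Compare the sum in (13) with $\sum_i\sum_{j\in I_i}\psi_n(\tilde U_{ij},x)$. Both consist of the same contribution from $\{j:N_j=1\}$ and a non-negative remainder. Since $h\ge\bar\Phi$ and $d\bar\Phi(c)\le1$, the common contribution is at least $\min(x,1)(H-H_2-1)$.

Fix $M>2$. On $\{H>M\}$, (14) shows that both sums exceed $\min(x,1)(M/2-1)$, except with probability $o(1)$. On $\{H\le M\}$, it shows that $H_2=o_P(1)$. When $H_2\le1/2$, both remainders are at most $2\max(x,1)H_2\max_jN_j$, because $A_j,\tilde U_{ij}\le B_j$ and $h\le2\bar\Phi$ on $[0,\infty)$. So the remainders are $o_P(1)$ on $\{H\le M\}$.

Letting $n\to\infty$ and then $M\to\infty$, we may interchange the two sums in (13). By independence of the observations,

$$\varphi(x)=\lim_n\varphi_n(x)^n,\qquad\varphi_n(x)=\mathbb E\exp\Big\{-\sum_{j\in I_1}\psi_n(\tilde U_{1j},x)\Big\}.$$

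Each $\varphi_n$ is a Laplace transform. Hence so is $\varphi^{1/k}=\lim_n\varphi_n^{\lfloor n/k\rfloor}$ for every $k$, and $V$ is infinitely divisible.

*Parts (iii) and (iv).* Fix $\nu>0$ and a finitely supported law of marks on $(0,\infty)$. An observation has coordinates

$$\sqrt{1-\delta_j}\,\xi_j+t\sqrt n\,\epsilon_j,\qquad\delta_j=nt^2\mathbb E\epsilon_j^2,$$

where $\epsilon$ is independent of $\xi$ and is generated as follows. With probability $\nu/n$ the observation is *active* and draws a mark $v$. In that case $\epsilon_1,\dots,\epsilon_{d'}$ are conditionally independent, equal to $\pm1$ with probability $vp$ each, and zero otherwise. All other $\epsilon_j$ vanish, as do those of inactive observations.

By symmetry, $\Sigma=I_d$. The choices of $d'\le d$, $p$ and $t>0$ below satisfy $t\asymp c$ and $t^mn^{m/2-1}p\to0$. Thus the moment bound holds and $c^2\max_j\delta_j\to0$.

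The number $\Pi$ of active observations converges in law to $\mathrm{Poisson}(\nu)$. Condition on fixed values of $\Pi$ and of the marks $v_1,\dots,v_\Pi$. The coordinates of $S_n$ are then independent. For $j\le d'$ and $0\le k\le\Pi$, the sum of the $\epsilon$'s in coordinate $j$ equals $k$ with probability $(1+o(1))e_kp^k$. Here $e_k$ is the $k$th elementary symmetric polynomial in the marks. The sum is negative with probability $O(p)$. The conditional probabilities of $\{S_{nj}>c'\}$ therefore tend to zero uniformly, and they add up to

$$\lambda+o(1)+(1+o(1))\sum_{k=1}^\Pi e_k\,d'p^k\,\bar\Phi(c'-kt).\tag{15}$$

If (15) tends to $\Lambda$, the conditional acceptance probability tends to $e^{-\Lambda}$.

For part (iii), take $d'=d$ and $p=n^{1-m/2}L^{-m}$, and define $t$ by $dp\,\bar\Phi(c-t)=1$. Then $t/c\to1-\theta$. By (2) and (10), the term $k=1$ in (15) tends to $\lambda^\theta\sum_lv_l$. With $F(z)=1-[(1-z)^+]^2$, the $k$th term is

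$$d^{\,F(k(1-\theta))-kF(1-\theta)+o(1)}.$$

It vanishes for $k\ge2$, since $F(z)/z$ is strictly decreasing on $(0,\infty)$. So $s_V$ is attained for the compound Poisson variable $V=\sum_{l\le\Pi}v_l$.

These laws are weakly dense among the infinitely divisible laws on $[0,\infty]$. Indeed, $\varphi=\lim_k\exp\{-k(1-\varphi^{1/k})\}$, and the law with transform $\varphi^{1/k}$ can be approximated by finitely supported laws on $(0,\infty)$. The diagonal argument of Section 4.2 completes part (iii).

For part (iv), we have $\theta^2>2/3$. Choose $\beta$ with $\max(1-\theta^2,1/9)<\beta<1/3$. Let all marks equal one, take $p=d^{-\beta}$ and $d'=\lceil d^{2\beta+1/9}\rceil$, and define $t$ by $d'p^2\bar\Phi(c-2t)=1$. Then $t/c\to1/3$.

In (15), the term $k=1$ is $d^{\beta-1/3+o(1)}\to0$, and the terms $k\ge3$ are $O(d^{1/9-\beta})\to0$. The term $k=2$ tends to $\binom\Pi2\lambda^{1/3}$. So $s_V$ is attained, where

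$$\mathbb Ee^{-Vx}=e^{-\nu}E_\nu\big(\exp(-x^{1/(3\theta)})\big),\qquad E_\nu(z)=\sum_{k\ge0}\frac{\nu^k}{k!}z^{\binom k2}.$$

By analytic continuation, this identity holds for $\operatorname{Re}x>0$. We have $E_\nu(0)=1+\nu>0$. Since $\binom k2\ge k$ for $k\ge3$, we also have $E_\nu(-3/\nu)\le1-\nu/2+e^3<0$ for large $\nu$. Hence $E_\nu(-e^{-a})=0$ for some $a>\log(\nu/3)$.

For large $\nu$, the point $x=(a+\mathrm i\pi)^{3\theta}$ has positive real part, and the transform vanishes there. By the Lévy–Khintchine formula, the transform of an infinitely divisible $V$ with $\mathbb P(V<\infty)>0$ has no zero in that half-plane. Thus $V$ is not infinitely divisible. ∎

## References

Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman (2016): "Algorithmic stability for adaptive data analysis," *Proceedings of STOC*.

Berman, S. M. (1964): "Limit theorems for the maximum term in stationary sequences," *Annals of Mathematical Statistics*, 35, 502–516.

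Chernozhukov, V., D. Chetverikov and K. Kato (2013): "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., D. Chetverikov and K. Kato (2017): "Detailed proof of Nazarov's inequality," arXiv:1711.10696.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2026): "Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions," arXiv:2611.21474, version of 12 December 2026.

He, H. and G. Cheng (2026): "The optimal rate in the high-dimensional central limit theorem for rectangles," arXiv:2612.19649.

Herrmann, K., M. Hofert and J. G. Nešlehová (2024): "Limiting behavior of maxima under dependence," arXiv:2405.02833.

Kock, A. B. (2026): Preprint, Theorems 3.1 and 4.2, cited as reported in Su and Zhao (2026).

Kock, A. B. and D. Preinerstorfer (2023): "A remark on moment-dependent phase transitions in high-dimensional Gaussian approximations," arXiv:2310.12863.

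McSherry, F. and K. Talwar (2007): "Mechanism design via differential privacy," *Proceedings of FOCS*.

Mikosch, T. and J. Yslas (2020): "Gumbel and Fréchet convergence of the maxima of independent random walks," *Advances in Applied Probability*, 52; arXiv:1904.04607.

Mittal, Y. and D. Ylvisaker (1975): "Limit distributions for the maxima of stationary Gaussian processes," *Stochastic Processes and their Applications*, 3, 1–18.

Su, Z.-Y. and Y.-K. Zhao (2026): "Sharp high-dimensional self-normalized central limit theorems," arXiv:2611.31060.

Zhang, D. and W. B. Wu (2017): "Gaussian approximation for high dimensional time series," *Annals of Statistics*, 45, 1895–1919.
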